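# BQKA: Bridged Quantum Kernel Acquisition Below the Neyman Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Shot allocators for quantum kernels divide a budget $B$ among training pairs by Neyman's rule and take the resulting loss variance $Z^2/B$ as the oracle limit. The rule gives nothing to pairs on which the loss does not depend. We ask what such pairs are worth, allowing fidelity tests on unlabeled *bridge states* that are no better calibrated than the training states. **First, we determine the true limit for every dataset and smooth loss, up to a logarithm.** On $n$ qubits the best variance is $Z_\star^2/B$, with $Q\le Z_\star\le C(1+\min\{H,n\})Q$. Here $4Q^2/B$ is the quantum Cramér–Rao bound and $H\le\log_2N$ is the entropy of the sensitivities of the $N$ training points. For nearly orthogonal states this beats uniform allocation by a factor $\Omega(N/\log^2N)$, with no sparsity assumption. **Second, the gain over Neyman's rule can be exponential in $n$, and the logarithm is necessary.** For SVM and kernel ridge regression on $N=2^n$ product states, $Z^2=(2^n-1)Q^2$ while $Z_\star^2=\Theta(n^2)Q^2$. The optimal order is attained by measuring only pairs of zero sensitivity. The separation persists at two shots per pair, against all adaptive strategies.

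## 1 Introduction

A quantum kernel machine is trained on the fidelities $K_{ij}=|\langle\phi_i,\phi_j\rangle|^2$ between encoded inputs (Havlíček et al. 2019). Each shot of an inversion test returns one Bernoulli sample of one fidelity, so the learner must decide where its shots go.

The AQKA method of Xu et al. (2026a) decides by minimizing the delta-method variance of the downstream loss $\mathcal L$. With $g_{ij}=\partial\mathcal L/\partial K_{ij}$ and $\sigma_{ij}=\sqrt{K_{ij}(1-K_{ij})}$, the optimal shot counts and variance are
$$s_{ij}\propto|g_{ij}|\sigma_{ij},\qquad \mathrm{Var}=Z^2/B,\qquad Z=\sum_{i<j}|g_{ij}|\sigma_{ij}.\tag{1}$$
This is optimal for the plug-in estimator $\mathcal L(\hat K)$. It gains over uniform allocation only when the terms of $Z$ are uneven.

Rule (1) treats the entries as unrelated unknowns. Yet all of row $i$ depends on one state, and to first order the loss responds to that state along one direction. A test against a suitably tilted extra state would read this direction directly. However, it would also read the preparation error of the extra state, which must be measured against a third state, and so on. Can this regress be closed cheaply, and if so, what replaces $Z$?

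**Our contribution.** We show that a network of logarithmic depth always closes it.

1. **The limit of pair-level allocation.** For every instance, the optimal cost lies between an explicit quantity $Q$ and $C(1+\min\{H,n\})Q$ (Theorem 1). This gives variance ratios that need no sparsity (Corollary 1).
2. **A sampling algorithm.** *Bridged Quantum Kernel Acquisition* (BQKA) attains the entropy bound with polynomial classical work per shot. The lower bound extends to all adaptive strategies (Theorem 2).
3. **A solvable instance.** A butterfly of product states beats (1) by a factor $\Theta(2^n/n^2)$, and this order is optimal (Theorems 3 and 4). For SVM the bridge states can be ordinary training points outside the margin. So (1) can be exponentially suboptimal even among designs confined to the training set.

## 2 Background

**States and losses.** States are unit vectors in $\mathbb C^d$, $d=2^n$, up to phase. Inner products are linear in the second argument. Write $P_\psi=\psi\psi^*$ and
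$$K(\phi,\psi)=\operatorname{tr}P_\phi P_\psi=\cos^2\theta(\phi,\psi),\qquad \sigma=\sqrt{K(1-K)}.$$
The angle $\theta\in[0,\pi/2]$ is a metric. The training states $\phi_1,\dots,\phi_N$ are distinct, with projectors $P_i$.

The loss is any function of the training kernel that is smooth near $K$. Two examples, with gradients from Xu et al. (2026a), are:

- The kernel ridge regression (KRR) loss $\lambda^2\|\alpha\|^2$, where $\alpha=(K+\lambda I)^{-1}y$. With $\beta=(K+\lambda I)^{-1}\alpha$, it has $g_{ij}=-2\lambda^2(\beta_i\alpha_j+\beta_j\alpha_i)$.
- The SVM dual value. With dual solution $\eta$, it has $g_{ij}=-y_iy_j\eta_i\eta_j$.

**Devices.** Like (1), our analysis is local around a known reference, here the states $\phi_i$. A *device* is an unknown Borel map $f$ on states: asked for $\psi$, it prepares $f\psi$. A shot on $(\phi,\psi)$ returns an independent Bernoulli variable with mean $K^f(\phi,\psi)=K(f\phi,f\psi)$. The target is $\mathcal L(K^f)$.

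For $\delta\le1$, the device is *$\delta$-calibrated* if $\theta(f\psi,\psi)\le\delta$ for all $\psi$. Errors on different states need not be related.

**Fields.** A *field* is a bounded Borel map $v$ on unit vectors with $v(\psi)\perp\psi$ and $v(c\psi)=cv(\psi)$. The last rule extends it to all vectors. It induces the first-order changes
$$\dot P_\psi=v(\psi)\psi^*+\psi v(\psi)^*,\qquad \dot K_v(\phi,\psi)=\operatorname{tr}\dot P_\phi P_\psi+\operatorname{tr}P_\phi\dot P_\psi,$$
and $\dot{\mathcal L}_v=\sum_{i<j}g_{ij}\dot K_v(\phi_i,\phi_j)$.

A $\delta$-calibrated device has the form $f\psi=\sqrt{1-\|v(\psi)\|^2}\,\psi+v(\psi)$ with $\|v(\psi)\|\le\delta$. Expanding gives
$$\|P_{f\psi}-P_\psi-\dot P_\psi\|_1\le4\delta^2,\qquad |K^f-K-\dot K_v|\le C\delta^2,\tag{2}$$
where the first norm is the trace norm. Throughout, $C$ denotes an absolute constant. All proofs are in Appendix A.

**Lemma 1 (State-level sensitivity).** *Let $O_i=\sum_{j\ne i}g_{ij}P_j$ and $F_i=(I-P_i)O_i\phi_i$. For every field,*
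$$\dot{\mathcal L}_v=2\sum_i\operatorname{Re}\langle F_i,v(\phi_i)\rangle,\qquad |\dot K_v(\phi,\psi)|\le2\sigma(\phi,\psi)\big(\|v(\phi)\|+\|v(\psi)\|\big).$$

**Notation.** We assume that some $F_i$ is nonzero.

| Symbol | Meaning |
|---|---|
| $Z$ | Neyman cost (1) |
| $Q=\frac12\sum_i\lVert F_i\rVert$ | State-level cost |
| $H$ | Entropy, in bits, of the distribution $\lVert F_i\rVert/(2Q)$ |
| $m$ | Number of nonzero $F_i$, so that $H\le\log_2m$ |

The norm $\|F_i\|$ is the standard deviation of the observable $O_i$ in the state $\phi_i$. An error-free apparatus measuring these observables on $B$ optimally divided copies therefore has variance $4Q^2/B$. This is the quantum Cramér–Rao bound for those copies (Braunstein and Caves 1994).

## 3 Method: BQKA

### 3.1 Optimal Allocation with Bridge States

A *weighting* is a finitely supported real function $h$ on pairs $p$ of arbitrary states. Call it *valid* if
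$$\sum_ph_p\dot K_v(p)=\dot{\mathcal L}_v\quad\text{for every field }v.$$
Its cost is $Z(h)=\sum_p|h_p|\sigma_p$, and $Z_\star$ is the infimum over valid $h$. The gradient $g$ is valid, so $Z_\star\le Z$.

Call a smooth function $T$ of finitely many fidelities *exact* if $T(K^f)=\mathcal L(K^f)$ for all sufficiently well calibrated devices.

**Proposition 1 (Weightings and estimators).**

*(a) The gradients at $K$ of exact functions are precisely the valid weightings. If $T$ has gradient $h$, the delta-method variance of $T(\hat K)$ is minimized by $s_p\propto|h_p|\sigma_p$, with value $Z(h)^2/B$.*

*(b) If the $\phi_i$ are linearly independent, every valid weighting supported on training pairs has cost $Z$.*

Thus $Z_\star^2/B$ is the optimum of AQKA's own criterion when the estimator and the pairs may both be chosen. Fields certify lower bounds: for valid $h$,
$$|\dot K_v|\le c\,\sigma\ \text{ on }\operatorname{supp}h\quad\Longrightarrow\quad Z(h)\ge|\dot{\mathcal L}_v|/c.\tag{3}$$

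**Theorem 1 (Limit of pair-level allocation).** *For every training set and loss,*
$$Q\;\le\;Z_\star\;\le\;C\,(1+\min\{H,n\})\,Q.$$

The vector $F_i$ is a sum of $N-1$ vectors of lengths $|g_{ij}|\sigma_{ij}$. Neyman allocation pays for the sum of these lengths. Bridged allocation pays for the length of their sum, up to a logarithm.

### 3.2 Algorithm

Order the nonzero $F_k$ by decreasing norm and put $\mu_k=2\|F_k\|$. The matrix $G=2\sum_kF_k\phi_k^*$ is Hermitian (Appendix A.4). Write its spectral decomposition as $\sum_{k\le m}\zeta_ku_ku_k^*$, with $|\zeta_1|\ge|\zeta_2|\ge\cdots$ and padding by zeros. Put $\mu_{m+k}=|\zeta_k|$ and define $2m$ pairs of vectors:
$$(x_k,w_k)=\sqrt{\mu_k}\,\Big(\phi_k,\frac{F_k}{\|F_k\|}\Big),\qquad (x_{m+k},w_{m+k})=\sqrt{\mu_{m+k}}\,\big(u_k,-\operatorname{sgn}(\zeta_k)u_k\big).\tag{4}$$

By Kraft's inequality there is a full binary tree in which leaves $k$ and $m+k$ have depth at most $D_k=1+\lceil\log_2(4Q/\mu_k)\rceil$. Identify a node with its set $S$ of leaves. Let $\mu_S=\sum_{k\in S}\mu_k$, and let $\Gamma$ be the sum of $\mu_S$ over internal nodes. For independent standard complex Gaussians $\xi_k$, put
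$$X_S=\sum_{k\in S}\xi_kx_k,\qquad W_S=\sum_{k\in S}\xi_kw_k.$$

Appendix A.4 assigns to any two vectors $x,w$ a weighting $h_{x,w}$ on $O(1)$ pairs of states in $\operatorname{span}(x,w,\phi_1)$. It is found by a linear program of constant size. For a node $S$ with children $S',S''$, let
$$h_S=h_{X_{S'},W_S}+h_{X_{S''},W_S}-h_{X_S,W_S}.\tag{5}$$

> **Algorithm 1 (BQKA).** Repeat independently $B$ times:
> 1. Draw an internal node $S$ with probability $\mu_S/\Gamma$.
> 2. Draw the $\xi_k$ and compute $h_S$. If $h_S=0$, record $0$ and skip the remaining steps.
> 3. Draw a pair $p$ with probability $|h_S(p)|/\|h_S\|_1$. Run one shot on it, with outcome $o$.
> 4. Record $(\Gamma/\mu_S)\,\|h_S\|_1\operatorname{sgn}(h_S(p))\,(o-K_p)$.
>
> Return $\mathcal L(K)$ plus the mean of the records.

**Complexity.** Every requested state is a linear combination of training states. The computation needs only the overlaps $\langle\phi_i,\phi_j\rangle$ and the gradient $g$. It takes $O(N^3)$ arithmetic operations once and $O(N^2)$ per shot, independently of $d$.

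## 4 Theoretical Discussion

**When should bridging help?** The plug-in estimator with uniform allocation has variance $M\sum_pg_p^2\sigma_p^2/B$, where $M=\binom N2$. Xu et al. (2026a) bound the ratio of (1) to this variance using sparsity. They obtain about $m_{\rm sv}^2/N^2$ for an SVM with $m_{\rm sv}$ support vectors. Let $\rho_\star=Z_\star^2/(M\sum_pg_p^2\sigma_p^2)$ be the corresponding ratio with bridge states.

**Corollary 1.**

*(a) Let $\Lambda=\|\sum_iP_i\|_{\rm op}$, and suppose that $K_{ij}\le\frac12$ for $i\ne j$. For every loss,*
$$\rho_\star\le C\Lambda\,m\log^2(2m)/N^2.$$

*(b) For a hard-margin SVM with margin $\gamma$, $Z_\star\le C\gamma^{-3}\log(2m_{\rm sv})$. In contrast, $Z$ can have order $\gamma^{-4}$.*

For nearly orthogonal states, meaning $\Lambda=O(1)$, part (a) gives $\rho_\star=O(N^{-1}\log^2N)$. This holds even when all terms of $Z$ are equal, so that (1) gains nothing. For SVM we have $m\le m_{\rm sv}$, so the ratio falls from $m_{\rm sv}^2/N^2$ to $\tilde O(m_{\rm sv}/N^2)$.

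**Finite budgets and adaptivity.** Let $R(\delta)$ be the supremum of $|\mathcal L(K^f)-\mathcal L(K)-\dot{\mathcal L}_v|$ over $\delta$-calibrated devices. For a fixed instance, $R(\delta)=O(\delta^2)$ as $\delta\to0$. Below, *error* means root-mean-square error.

**Theorem 2 (Finite-budget bounds).** *On every $\delta$-calibrated device, BQKA has error at most*
$$C(1+H)\,Q\,(B^{-1/2}+\delta^2)+R(\delta).$$
*If $\delta\ge B^{-1/2}$, every adaptive strategy using $B$ shots on arbitrary pairs has error at least $Q/(3\sqrt B)-R(B^{-1/2})$ on some $\delta$-calibrated device.*

When $B^{-1/2}\le\delta\ll B^{-1/4}$, the remainders vanish relative to $B^{-1/2}$ and the two bounds agree up to $O(1+H)$.

## 5 A Solvable Instance

Let $n\ge4$ be even, $N=2^n$ and $D=N/2$. Split the qubits into one *flag* qubit and a register of dimension $D$. Put $a_t=\cos t\,|0\rangle+\sin t\,|1\rangle$. Let $\mathcal B_l$ be the register basis obtained from the computational basis by Hadamard gates on the first $l$ qubits. The training set is
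$$\{a_0\otimes u:u\in\mathcal B_0\}\text{ with label }+1,\qquad\{a_{\pi/4}\otimes u:u\in\mathcal B_{n-1}\}\text{ with label }-1.$$

Join the two classes by *layers* $\{a_{t_l}\otimes u:u\in\mathcal B_l\}$, for $0\le l\le n-1$. Here $t_0=0$ and $t_{n-1}=\pi/4$. In between, $t_l=\pi/3$ for odd $l$ and $t_l=-\pi/12$ for even $l$.

The non-orthogonal pairs in consecutive layers form the butterfly graph of the fast Hadamard transform, with $(n-1)N$ edges. Every state is a product of real one-qubit states, so ordinary angle encoding prepares them all.

**Theorem 3 (Exponential gain and a necessary logarithm).** *Let $\mathcal L$ be the KRR loss with any $\lambda>0$, or the SVM dual value with box constraint above $2$.*

*(a) $Z=\sqrt{2^n-1}\,Q$, and no valid weighting on training pairs costs less.*

*(b) We have*
$$\tfrac{\ln2}{2}\,(n-1)\,Q\;\le\;Z_\star\;\le\;\sqrt{7/3}\,(n-1)\,Q.$$
*The upper bound is achieved on the butterfly, which contains no training pair.*

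*(c) Add the intermediate layers to the SVM training set, giving layer $l$ the label $(-1)^l$. Then $Z$ and $Z_\star$ are unchanged, and every butterfly edge is a training pair with $g_p=0$.*

*(d) For the original training set, use $N'\ge1$ independent Haar-random bridge states instead. With probability at least $1-1/N$, every valid weighting on these and the training states has $Z(h)^2\ge Z^2/(C\log(NN'))$.*

Here $H=n$, so part (b) shows that Theorem 1 is tight in both $H$ and $n$. Part (d) shows that the placement of the bridge states matters. Parts (a) and (b) give these guaranteed savings:

| Qubits $n$ | 6 | 10 | 14 | 20 |
|---|---|---|---|---|
| Variance of (1) divided by butterfly variance, at least | 1.08 | 5.4 | 41 | 1244 |

The separation also holds without the delta-method approximation, at about two shots per training pair.

**Theorem 4 (Minimax separation).** *Take the KRR loss on this instance, with $\lambda$ fixed, $B=N^2$ and $\delta=N^{-1/2}$. The minimax error of adaptive strategies over $\delta$-calibrated devices is $\Theta(\sqrt N)$ when only training pairs may be measured. It is $\Theta(\log N)$ when arbitrary pairs may be measured. The implied constants depend only on $\lambda$.*

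## 6 Related Work

**Shot allocation.** Rule (1) is due to Xu et al. (2026a). Miroszewski (2026) derives a Neyman rule for the SVM margin and proves that an adaptive allocator converges to it. Xu et al. (2026b) treat Gaussian processes. These methods weight each entry by its own sensitivity. Theorem 3 goes below the oracle bound of the first two by an unbounded factor. Gil-Fuster et al. (2026) reduce the cost of inference by encoding a kernel expansion as one observable and applying amplitude estimation. Our $O_i$ are such observables, but we use only pairwise tests.

**Redundancy among measurements.** Matrix completion and low-rank acquisition infer some kernel entries from others (Naveh et al. 2021; Do and Nguyen 2026). The training kernel of Section 5 has condition number $3$, so it has no useful low-rank approximation. Closer in spirit are two devices from quantum chemistry: adding known linear constraints to an observable (Rubin, Babbush and McClean 2018), and measuring Pauli products whose total coefficient is zero (Choi, Yen and Izmaylov 2022). In those works the additional measurements are trusted. Here every additional state brings new unknowns.

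**Classical roots.** Minimizing a weighted $\ell_1$ norm over unbiased weightings is Elfving's (1952) form of $c$-optimal design. Certificate (3) is the virtual-displacement bound of truss design (Michell 1904).

Our logarithm has the same origin as the one in the stability of Euclidean near-isometries (Matoušková 2002; Kalton 2003). The dyadic averaging in Appendix A.4 adapts an idea of Enflo, Lindenstrauss and Pisier (1975). The field in the lower bound of Theorem 3(b) is a block form of the logarithmic spiral of John (1961) and the map of Kalton and Peck (1979). Cuesta and Wolf (2018) used this spiral to almost preserve fidelities while staying far from every linear map. Ailon (2013) used entropy similarly to bound Fourier circuits from below. Our contribution is the allocation problem and its solution: the cost $Q$, the entropy-weighted sampler and the butterfly design.

## 7 Discussion and Limitations

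**Scope.** The results concern one scalar target, such as a loss or a margin, near a known reference. That reference includes the complex overlaps, whereas (1) needs only the fidelities. The error model covers coherent preparation errors but not decoherence. We report no experiments.

**Cost of bridge states.** We count shots and not gates. The butterfly uses product states, but BQKA requests superpositions of training states, which a given feature map may not supply. BQKA also requests fresh states for each shot. Whether a fixed pool of polynomially many states always suffices is left open.

## 8 Conclusion

Neyman allocation is optimal for the plug-in estimator, but it is not the limit of pairwise fidelity tests. With bridge states, these tests reach the quantum Cramér–Rao variance up to a factor $O(\log^2N)$, and that factor is sometimes necessary. An allocation of optimal order may spend its whole budget on pairs that do not appear in the loss.

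## Appendix A: Proofs

### A.1 Proof of Lemma 1

For Hermitian $O$ we have $\operatorname{tr}\dot P_\phi O=2\operatorname{Re}\langle(I-P_\phi)O\phi,v(\phi)\rangle$. The first claim follows from $\dot{\mathcal L}_v=\sum_i\operatorname{tr}\dot P_iO_i$. The second follows from $\|(I-P_\phi)P_\psi\phi\|=\sigma(\phi,\psi)$. ∎

### A.2 Rigidity in a Fixed Dimension

A field is *rigid* if it equals $v_A(\psi)=(I-P_\psi)A\psi$ for an anti-Hermitian $A$. Then $\dot P_\psi=[A,P_\psi]$ and $\dot K_v=0$.

A *load* is a functional $\ell(v)=\sum_j\operatorname{Re}\langle z_j,v(\psi_j)\rangle$, with finitely many states $\psi_j$ and vectors $z_j\perp\psi_j$. Its *mass* is $\sum_j\|z_j\|$, after merging terms at the same state. Equivalently, the mass is the maximum of $\ell$ over fields bounded by $1$. A load is *balanced* if it vanishes on rigid fields. In particular, $\dot{\mathcal L}$ is balanced and has mass $4Q$.

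**Lemma 2.** *For each $k$ there are a constant $C_k\ge1$ and a finite set $\mathcal F_k$ of states in $\mathbb C^k$, whose projectors span the Hermitian matrices, with the following properties.*

*(i) For every finite $\mathcal P\supseteq\mathcal F_k$ and every field $v$, some rigid field satisfies $\max_{\mathcal P}\|v-v_A\|\le C_k\max_{\mathcal P\times\mathcal P}|\dot K_v|$.*

*(ii) Every balanced load of mass $\mu$ in $\mathbb C^k$ equals $\sum_ph_p\dot K_v(p)$ for some $h$ with $\|h\|_1\le C_k\mu$. Only $\mathcal F_k$ and the states of the load are used.*

*Proof.* Choose states $\mathcal F^0$ whose projectors form a basis of the Hermitian matrices. For $u\in\mathcal F^0$,
$$\operatorname{tr}\dot P_\psi P_u=\dot K_v(\psi,u)-\operatorname{tr}P_\psi\dot P_u.\tag{6}$$
A *flex* of a finite set $\mathcal P\supseteq\mathcal F^0$ is a field restricted to $\mathcal P$ with $\dot K_v=0$ on all its pairs. By (6), a flex satisfies $\dot P_\psi=L(P_\psi)$, where the linear map $L$ depends only on its values on $\mathcal F^0$. So restricting flexes to a smaller set containing $\mathcal F^0$ is injective.

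Choose $\mathcal F_k\supseteq\mathcal F^0$ whose space of flexes has minimal dimension. Each of its flexes then extends to $\mathcal F_k\cup\{\phi,\psi\}$, for all $\phi,\psi$. Hence its map $L$ is tangent to the manifold of pure states everywhere, and is skew-adjoint for the trace inner product. It follows that $e^{tL}$ permutes pure states and preserves fidelities.

Wigner's theorem states that such a map is conjugation by a unitary or an antiunitary (Bargmann 1964). Since $e^{tL}=(e^{tL/2})^2$, it is conjugation by a unitary. Thus $L=[A,\cdot]$, and every flex of $\mathcal F_k$ is rigid.

For (i), the linear map $v\mapsto\dot K_v$ on the finite set $\mathcal F_k$ now has exactly the rigid fields as its kernel. After subtracting a rigid field, $v$ is therefore bounded on $\mathcal F_k$ by a multiple of $\max|\dot K_v|$ depending only on $k$. Equation (6) extends such a bound to all of $\mathcal P$.

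For (ii), let $\mathcal P$ consist of $\mathcal F_k$ and the states of the load. By (i), $|\ell(v)|\le C_k\mu\max_p|\dot K_v(p)|$. The Hahn–Banach theorem in $\ell_\infty$ supplies $h$. ∎

### A.3 Proof of Proposition 1

(a) Differentiating $T(K^f)=\mathcal L(K^f)$ shows that the gradient of an exact $T$ is valid.

Conversely, let $h$ be valid. Let $\mathcal P$ consist of the training states, the states used by $h$, and $\mathcal F_d$. Consider the smooth map from configurations of $\mathcal P$ to their fidelities. By Lemma 2(i), the kernel of its differential at the reference consists of the rigid fields, and has dimension $d^2-1$.

At nearby configurations the projectors still span, so rigid fields still give a kernel of at least this dimension. Rank cannot drop locally, so it is constant. By the constant rank theorem, a neighborhood of the reference maps onto a submanifold.

Validity says that $h-g$ is normal to this submanifold. Hence $h-g$ is the gradient of a smooth function $\Psi$ vanishing on it, and $T=\mathcal L+\Psi$ is exact. The allocation follows by applying Cauchy–Schwarz to $\sum_ph_p^2\sigma_p^2/s_p$.

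(b) By Lemma 1, validity requires $(I-P_i)\sum_{j\ne i}(h_{ij}-g_{ij})\langle\phi_j,\phi_i\rangle\phi_j=0$ for each $i$. Linear independence forces $h_{ij}=g_{ij}$ whenever $K_{ij}\ne0$. ∎

### A.4 Proof of Theorem 1

For the lower bound, take $v(\phi_i)=F_i/\|F_i\|$ when $F_i\ne0$, and $v=0$ elsewhere. Lemma 1 gives $\dot{\mathcal L}_v=4Q$ and $|\dot K_v|\le4\sigma$. Now apply (3).

For the upper bound, Steps 1–4 use only that $\dot{\mathcal L}$ is a balanced load.

**Step 1: Recovering phases.** Let $e=\phi_1$. For $x\ne0$, let $\hat x$ be the unit multiple of $x$ with $\langle e,\hat x\rangle\ge0$. If $x\perp e$, choose the multiple whose first nonzero coordinate is positive. Define $b(0,w)=0$ and
$$b(x,w)=\operatorname{Re}\big\langle w,\,v(x)+i\tau(x)x\big\rangle,\qquad\tau(x)=\operatorname{Im}\langle\hat x-e,\,v(\hat x+e)\rangle.$$
The following properties are immediate.

- $b$ is real-linear in $w$, and $b(cx,cw)=|c|^2b(x,w)$ for complex $c$.
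- $b(x,\pm x)=0$, and $b(x,w)=\operatorname{Re}\langle w,v(x)\rangle$ if $w\perp x$.
- As a functional of $v$, $b(x,w)$ is a load of mass at most $3\|x\|\|w\|$, because $\|\hat x-e\|\|\hat x+e\|\le2$.

Suppose $v=v_A$. Adding an imaginary multiple of $I$ to $A$, we may assume $\langle e,Ae\rangle=0$. The vectors $\hat x\pm e$ are orthogonal, and $\langle\hat x,Ae\rangle-\langle e,A\hat x\rangle$ is real. Therefore $i\tau(x)=\langle\hat x,A\hat x\rangle$, and $b(x,w)=\operatorname{Re}\langle w,Ax\rangle$. Since $A^*=-A$, the load
$$r(x,w)=b(x,w)+b(w,x)$$
is balanced.

Let $E=\operatorname{span}(x,w,e)$. The load $r(x,w)$, and $\dot K_v$ on pairs in $E$, involve only the $E$-components of $v$ at states in $E$. Lemma 2(ii) in dimension at most $3$ gives a weighting $h_{x,w}$ on $O(1)$ pairs with
$$r(x,w)=\sum_ph_{x,w}(p)\dot K_v(p),\qquad\|h_{x,w}\|_1\le C\|x\|\|w\|.\tag{7}$$
To make the choice Borel, use Gram–Schmidt coordinates on $E$ and take the lexicographically least $\ell_1$-minimizer.

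**Step 2: Telescoping.** Put $\bar b(S)=\mathbb E\,b(X_S,W_S)$. At a leaf this is $b(x_k,w_k)$. By (4) and Step 1, the leaf values sum to $\dot{\mathcal L}_v$.

Balance says that $\operatorname{Re}\operatorname{tr}AG^*=0$ for all anti-Hermitian $A$, so $G$ is Hermitian. At the root, $\mathbb E\,WX^*=\sum_kw_kx_k^*=G-G=0$. Also $\mathbb E\,WX^{\mathsf T}=0$ by circular symmetry. The jointly Gaussian vectors $X,W$ are therefore independent. Linearity of $b$ in $w$ gives $\bar b(\text{root})=0$.

Let $S$ have children $S',S''$. The vector $W_{S''}$ is centered and independent of $X_{S'}$, so $\mathbb E\,b(X_{S'},W_S)=\bar b(S')$. The same holds with the children exchanged. Moreover, $b(W_S,X_{S'})+b(W_S,X_{S''})=b(W_S,X_S)$. Hence
$$\bar b(S')+\bar b(S'')-\bar b(S)=\mathbb E\big[r(X_{S'},W_S)+r(X_{S''},W_S)-r(X_S,W_S)\big].$$
Summing over internal nodes and using (5) and (7),
$$\dot{\mathcal L}_v=\int\dot K_v\,d\bar h,\qquad\bar h=\sum_S\mathbb E\,h_S,\tag{8}$$
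where $\bar h$ is a signed measure on pairs.

**Step 3: Cost.** We have $\mathbb E\|X_S\|^2=\mathbb E\|W_S\|^2=\mu_S$, and both fourth moments are at most $2\mu_S^2$. By (7) and Cauchy–Schwarz,
$$\mathbb E\|h_S\|_1^2\le C\mu_S^2,\qquad\|\bar h\|_1\le C\Gamma.\tag{9}$$
The trace-norm distance from $G$ to the matrices of rank at most $t$ is $\sum_{k>t}|\zeta_k|$. Truncating the sum that defines $G$ therefore gives $\sum_{k>t}|\zeta_k|\le\sum_{t<k\le m}\mu_k$ for all $t\ge0$. The $D_k$ are positive and nondecreasing, so summation by parts yields
$$\Gamma\le\sum_{k\le m}(\mu_k+|\zeta_k|)D_k\le2\sum_{k\le m}\mu_kD_k\le8Q(H+2).\tag{10}$$

**Step 4: Finite support.** Take a finite $\varepsilon$-net of states containing the $\phi_i$. Let $\psi\mapsto[\psi]$ be a Borel nearest-point map, and let $h'$ be the image of $\bar h$ under it.

A field on the net bounded by $1$ extends to all states by $v(\psi)=(I-P_\psi)\dot P_{[\psi]}\psi$. The extension satisfies $|\dot K_v(\phi,\psi)-\dot K_v([\phi],[\psi])|\le C\varepsilon$. By (8) and (9), the balanced load $\dot{\mathcal L}_v-\sum_ph'_p\dot K_v(p)$ has mass at most $C\varepsilon\Gamma$.

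Take $\varepsilon=1/C_d$ and represent this residual by Lemma 2(ii). Adding the result to $h'$ gives a valid weighting with $Z(h)\le\|h\|_1\le C\Gamma\le C(1+H)Q$.

**Step 5: Dependence on $n$.** Consider the cone of $t\in\mathbb R_{\ge0}^m$ for which $\sum_kt_kF_k\phi_k^*$ is Hermitian. It is defined by $d^2$ real equations, so its extreme rays have at most $d^2+1$ nonzero coordinates. Decompose the all-ones vector into extreme rays.

This writes $\dot{\mathcal L}$ as a sum of balanced loads whose masses add to $4Q$. Each has entropy at most $\log_2(d^2+1)\le2n+1$. Apply Steps 1–4 to each load and add the weightings. ∎

### A.5 Proof of Corollary 1

(a) We have
$$\|F_i\|^2\le\Big\|\sum_{j\ne i}g_{ij}\langle\phi_j,\phi_i\rangle\phi_j\Big\|^2\le\Lambda\sum_{j\ne i}g_{ij}^2K_{ij}\le2\Lambda\sum_{j\ne i}g_{ij}^2\sigma_{ij}^2.$$
Thus $Q^2\le\frac m4\sum_i\|F_i\|^2\le m\Lambda\sum_pg_p^2\sigma_p^2$. Apply Theorem 1.

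(b) Let $O=\sum_j\eta_jy_jP_j$. SVM duality gives $\|O\|_F^2=\sum_i\eta_i=\gamma^{-2}$. Since $F_i=-\eta_iy_i(I-P_i)O\phi_i$, we get $Q\le\gamma^{-3}/2$ and $m\le m_{\rm sv}$. Apply Theorem 1.

For the second claim, take $\phi_i=(e_0+e_i)/\sqrt2$ with orthonormal $e_i$ and balanced labels. Then $K_{ij}=\frac14$ for $i\ne j$, and $\eta_i=\frac43$. So $\gamma^{-2}=4N/3$ and $Z=\Theta(N^2)$. ∎

### A.6 Proof of Theorem 2

Each record has mean $\int(K^f-K)\,d\bar h$. By (2), (8) and (9), this is within $C\Gamma\delta^2$ of $\dot{\mathcal L}_v$. Its second moment is at most $\sum_S(\Gamma/\mu_S)\,\mathbb E\|h_S\|_1^2\le C\Gamma^2$, summing over nodes with $\mu_S>0$. The upper bound follows from (10).

The lower bound uses a form of Le Cam's two-point method.

**Lemma 3.** *Suppose that devices $f,f'$ give angles differing by at most $B^{-1/2}$ on every pair that may be measured. Then every adaptive $B$-shot strategy has error at least $\frac14|\mathcal L(K^f)-\mathcal L(K^{f'})|$ on one of them.*

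*Proof.* Bernoulli laws with means $\cos^2\theta$ and $\cos^2\theta'$ have Hellinger affinity $\cos(\theta-\theta')$. Condition on the strategy's randomness and induct on the shots. The transcript densities $q,q'$ then satisfy $\int\sqrt{qq'}\ge\cos^B(B^{-1/2})\ge\frac12$.

For an output $T$, write $|\mathcal L(K^f)-\mathcal L(K^{f'})|\le|T-\mathcal L(K^f)|+|T-\mathcal L(K^{f'})|$ and integrate against $\sqrt{qq'}$. By Cauchy–Schwarz, the right side integrates to at most the sum of the two errors. ∎

Compare the identity with the device that turns each $\phi_i$ with $F_i\ne0$ toward $F_i$ by the angle $t=1/(2\sqrt B)$, and fixes all other states. Pair angles change by at most $2t$. The loss changes by at least $4Q\sin t-R(B^{-1/2})$. Lemma 3 and $\sin t\ge2t/3$ finish the proof. ∎

### A.7 Proof of Theorem 3

**(a)** Fidelities are $0$ within a class and $1/N$ across classes. Hence $K$ has eigenvalues $\frac12,1,\frac32$, and $Ky=y/2$. For KRR, $\alpha=y/(\lambda+\frac12)$ and $\beta=y/(\lambda+\frac12)^2$. For SVM, $\eta_i=2$ is feasible and stationary, so it is optimal. In both cases $g_{ij}=-\kappa y_iy_j$ for some $\kappa>0$.

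Let $a_t'=da_t/dt$. For a register basis $\mathcal B$, put
$$V(t,\mathcal B)=\sum_{u\in\mathcal B}\operatorname{Re}\langle a_t'\otimes u,\,v(a_t\otimes u)\rangle.$$
The projectors onto the states $a_t\otimes u$ sum to $P_{a_t}\otimes I$, whatever the basis. The component of $(P_{a_t}\otimes I)(a_s\otimes u)$ orthogonal to $a_s\otimes u$ is $\frac12\sin(2(t-s))\,a_s'\otimes u$. Therefore
$$\sum_{u\in\mathcal B,\,u'\in\mathcal B'}\dot K_v(a_s\otimes u,\,a_t\otimes u')=\sin(2(t-s))\,\big[V(s,\mathcal B)-V(t,\mathcal B')\big].\tag{11}$$
Orthogonal pairs have $\dot K_v=0$. Writing $V_l=V(t_l,\mathcal B_l)$, we obtain
$$\dot{\mathcal L}_v=\kappa(V_0-V_{n-1}).\tag{12}$$
So $\|F_i\|=\kappa/2$ and $Q=\kappa N/4$. Also $Z=\kappa D^2\sqrt{N-1}/N=Q\sqrt{N-1}$. The two classes are bases of complementary subspaces, so Proposition 1(b) applies.

**(b), upper bound.** Let $\vartheta_l=t_l-t_{l-1}$, so that $|\vartheta_l|\in\{\pi/3,5\pi/12\}$. Between layers $l-1$ and $l$ there are $N$ non-orthogonal pairs, each with $K=\frac12\cos^2\vartheta_l$. Give each of them the weight $\kappa/\sin2\vartheta_l$.

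By (11), these pairs contribute $\kappa(V_{l-1}-V_l)$. The contributions telescope to (12), so the weighting is valid. Step $l$ costs
$$\frac{\kappa N}{|\sin2\vartheta_l|}\sqrt{\tfrac12\cos^2\vartheta_l\big(1-\tfrac12\cos^2\vartheta_l\big)}=Q\sqrt{1+\sin^{-2}\vartheta_l}\le\sqrt{7/3}\,Q.$$

**(b), lower bound.** Write a unit vector as $\psi=\sum_z\psi_z\otimes|z\rangle$ with $\psi_z\in\mathbb C^2$. Let $J=|1\rangle\langle0|-|0\rangle\langle1|$, so that $J^*=-J$ and $Ja_t=a_t'$. Omitting zero blocks, define
$$\Omega(\psi)=\sum_z\ln\|\psi_z\|\;J\psi_z\otimes|z\rangle,\qquad v(\psi)=(I-P_\psi)\Omega(\psi).$$
Since $\langle\psi,\Omega(\psi)\rangle$ is imaginary, $\Omega$ and $v$ induce the same $\dot P_\psi$. With $p_z=\|\phi_z\|^2$ and $q_z=\|\psi_z\|^2$,
$$\big|\langle\Omega(\phi),\psi\rangle+\langle\phi,\Omega(\psi)\rangle\big|\le\tfrac12\sum_z\sqrt{p_zq_z}\,\Big|\ln\frac{q_z}{p_z}\Big|\le\tfrac12\sum_z|p_z-q_z|\le\sqrt{1-K(\phi,\psi)}.$$
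The second inequality says that the logarithmic mean dominates the geometric mean. The third says that measuring the register cannot increase trace distance. Multiplying by $2|\langle\phi,\psi\rangle|$ gives
$$|\dot K_v|\le2\sigma\quad\text{on every pair of states}.\tag{13}$$

A positive training state has one block, of norm $1$, so $V_0=0$. A negative one has $D$ blocks of norm $D^{-1/2}$, so $V_{n-1}=-\frac12D\ln D$. By (12), $\dot{\mathcal L}_v=Q\ln D$. Now (3) gives $Z_\star\ge\frac12Q\ln D$.

**(c)** The SVM has offset $0$. Its decision value at $a_t\otimes u$ is
$$2\cos^2t-2\cos^2(t-\pi/4)=\cos2t-\sin2t.$$
On an intermediate layer $l$ this equals $(-1)^l(1+\sqrt3)/2$, so the added points lie strictly outside the margin. The original solution is interior to the box and depends continuously on the kernel, so this remains true for nearby kernels. The optimal value is therefore locally the same function as before. Every butterfly edge touches an intermediate layer and so has $g_p=0$.

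**(d)** Take $v(\phi_i)=F_i/\|F_i\|$ and $v=0$ elsewhere. Cross-class pairs have $\dot K_v=4/N=4\sigma/\sqrt{N-1}$. Pairs within a class, and pairs of bridge states, have $\dot K_v=0$.

For a random bridge state $\psi$, we have $|\dot K_v(\phi_i,\psi)|\le2\sigma\sqrt U$, where $U=|\langle v(\phi_i),\psi\rangle|^2/(1-K(\phi_i,\psi))$. This $U$ is a squared coordinate of a uniform unit vector in $\mathbb C^{N-1}$, so $\Pr(U>u)\le e^{-(N-2)u}$. Take $u=\ln(N^2N')/(N-2)$, apply a union bound over the $NN'$ pairs, and use (3). ∎

### A.8 Proof of Theorem 4

Implied constants in this proof may depend on $\lambda$.

**Step 1: $R(N^{-1/2})=O(1)$.** Define maps from $\mathbb R^N$ to Hermitian matrices with the Frobenius norm by
$$\Phi_0c=\sum_ic_iP_i,\qquad\Phi_1c=\sum_ic_i\dot P_i,\qquad\Phi_2c=\sum_ic_i(P_{f\phi_i}-P_i-\dot P_i).$$
We have $\|\Phi_0\|^2=\frac32$. Since $\|\sum_iP_i\|_{\rm op}\le2$, we have $\|\Phi_1\|=O(\delta)$. By (2), $\|\Phi_2\|=O(\sqrt N\delta^2)=O(\delta)$. Thus $\|K^f-K\|_{\rm op}=O(\delta)$.

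Both kernels are positive semidefinite. Taylor expansion of $\lambda^2y^{\mathsf T}(K+\lambda I)^{-2}y$ along the segment between them gives
$$\mathcal L(K^f)-\mathcal L(K)=-\tfrac\kappa2\,y^{\mathsf T}(K^f-K)y+O(N\delta^2).$$
Moreover,
$$y^{\mathsf T}(K^f-K)y=2\langle\Phi_0y,\Phi_1y\rangle+2\langle\Phi_0y,\Phi_2y\rangle+\|(\Phi_1+\Phi_2)y\|_F^2.$$
The first term contributes exactly $\dot{\mathcal L}_v$ to the loss. The second is $O(N\delta^2)$, because $\|\Phi_0y\|_{\rm op}\le1$ and $\|\Phi_2y\|_1\le4N\delta^2$. The third is also $O(N\delta^2)$. Finally, $N\delta^2=1$.

**Step 2: Upper bounds.** Returning $\mathcal L(K)$ has error at most $4Q\delta+R(\delta)=O(\sqrt N)$.

With bridge states, give each butterfly edge $\lfloor N/(n-1)\rfloor$ shots and return $\mathcal L(K)+\sum_ph_p(\hat K_p-K_p)$. There are $(n-1)N$ edges, each with $|h_p|\le2\kappa$, so the variance is $O(n^2)$. By (2), the bias is at most $C\|h\|_1\delta^2+R(\delta)=O(n)$.

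**Step 3: Lower bounds.** Suppose a device fixes the positive class and changes the negative flag to $a_s$. Then $K^fy=(\sin^2s)\,y$, and
$$\mathcal L(K^f)=N\lambda^2/(\lambda+\sin^2s)^2.$$
Turning that flag from $\pi/4$ by a small angle $\omega$ therefore changes the loss by $\Theta(N\omega)$.

*Training pairs only.* Take $\omega=(2N)^{-1/2}\le\delta$ and fix all other states. Pairs within a class stay orthogonal. The cross-class angle $\arccos(\cos s/\sqrt D)$ has derivative at most $D^{-1/2}$ in absolute value, so it changes by at most $1/N=B^{-1/2}$. Lemma 3 gives error $\Omega(\sqrt N)$.

*Arbitrary pairs.* Use the flow of the field from A.7(b),
$$f_t\psi=\sum_ze^{t\ln\|\psi_z\|J}\psi_z\otimes|z\rangle,\qquad\text{at time }t=1/N.$$
Since $|\dot K|=2\sigma|\dot\theta|$ when $0<K<1$, inequality (13) and continuity show that every pair angle changes by at most $t=B^{-1/2}$.

Splitting the sum at $q_z=D^{-2}$ gives $\|\Omega(\psi)\|^2=\frac14\sum_zq_z\ln^2q_z=O(n^2)$. So $f_t$ moves each state by $O(n/N)$, which is at most $\delta$ for large $n$. It fixes the positive class and turns the negative flag by $\omega=(\ln D)/(2N)$. Lemma 3 gives error at least a constant times $\log N$. ∎
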